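# Manipulation-Proof Interactive Local Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the local model of differential privacy, a server learns from $n$ users who randomize their own messages. Cheu, Smith and Ullman showed that a small fraction $\gamma$ of dishonest users can badly distort any non-interactive $\epsilon$-private protocol, and asked whether interaction offers protection. We answer this question with an attack on arbitrary interactive protocols. For uniformity testing and frequency estimation, interaction offers essentially no protection. We determine the optimal errors up to constants, except for one narrow parameter range in interactive estimation, and we close the logarithmic gaps in the non-interactive case. For general learning tasks, we prove that withstanding manipulation is equivalent to using statistical queries of tolerance $\Theta(\gamma/\epsilon)$, with polynomially related numbers of users and queries. Interaction therefore helps exactly when adaptive queries permit a larger tolerance, and we give a task where the gain is polynomial.

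**Keywords:** local differential privacy; manipulation attacks; interactive protocols; statistical queries

## 1 Introduction

Collecting statistics from people who do not trust the collector is a basic problem in telemetry, surveys and federated learning. Local differential privacy [14] addresses it by having each user add noise before anything leaves their device.

This design has a cost in security. The server must amplify weak signals to undo the noise, and it amplifies false messages along with them. Cheu, Smith and Ullman [6] proved that this is unavoidable without interaction. A fraction $\gamma$ of the users can shift the estimated mean of a bit by about $\gamma/\epsilon$. They can shift an estimated distribution on $d$ symbols by about $\gamma\sqrt d/\epsilon$, up to logarithmic factors.

They left open whether interactive protocols resist manipulation better, and whether the remaining gaps in their bounds can be closed. Interaction is a plausible defense. A server can question a user repeatedly, check the answers for consistency, and probe any direction that looks suspicious. With honest users, repeated questioning can reduce sample complexity exponentially [13].

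We study this question with no limit on rounds or communication, and obtain three results.

1. We give an attack, Masking, that applies to every interactive protocol. It makes an execution on the true distribution resemble an honest execution on another one. The corrupted users need no coordination and no knowledge of the server's strategy.

2. We prove lower bounds for interactive uniformity testing and frequency estimation, and give a one-round protocol, Grouped Signs, that attains them. Its manipulation error improves on that of [6] by a factor that grows with $n$. The bounds match up to constants, except for interactive estimation under static attacks when $d<\gamma^2n<d^{1.01}$.

3. We show that, for every task on a finite domain, manipulation-proof protocols are equivalent to statistical query algorithms of tolerance $\Theta(\gamma/\epsilon)$. One-round protocols correspond to non-adaptive algorithms. We use this to construct a task on which a second round raises the tolerable fraction by a factor of order $\sqrt{d/\log n}$.

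Section 2 fixes the model and Section 3 presents the attack. Section 4 treats testing and estimation, and Section 5 treats general tasks. We then discuss related work and conclude. The Appendix contains the full proofs of the theorems.

## 2 Background and Preliminaries

Throughout, $0<\epsilon\le1$ and $0\le\gamma\le1$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. We write $\langle P,\phi\rangle=\sum_xP(x)\phi(x)$ and $y_+=\max(y,0)$.

**Interactive Protocols.** There is a server (party $0$) and there are $n$ users. The users' inputs are drawn independently from an unknown distribution $P$ on a finite set $\mathcal X$. The parties have independent private coins and post messages one at a time. The history $h$ determines who speaks next, and the last message is the server's output. A user may keep state and speak many times. We take the alphabets and the number of steps to be finite, and no bound depends on their sizes.

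In a *one-round* protocol, the server first posts public coins. Each user then posts one message, which depends only on the public coins and on the user's own input and coins.

**Local Privacy.** A protocol is $(\epsilon,\delta)$-private if $\Pr[A]\le e^\epsilon\Pr'[A]+\delta$ for every set $A$ of transcripts and every two input vectors that differ in one entry. It is $\epsilon$-private if $\delta=0$.

For $v\in[-1,1]$, *randomized response* $\mathrm{RR}(v)$ is a random sign with mean $v/\kappa$, where
$$\kappa=\frac{e^\epsilon+1}{e^\epsilon-1}\le\frac3\epsilon .$$
A protocol in which each user posts one randomized response is $\epsilon$-private.

**Manipulation.** An attacker knows $P$ and the protocol, sees the history, and chooses the messages of at most $\gamma n$ corrupted users.

- A *static* attacker, as in [6], selects these users before the inputs and the protocol's coins are drawn.
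- An *adaptive* attacker, the interactive analogue of the one in [1], sees each message just before it is posted. It may then corrupt the sender and replace the message.

**Tasks.** A task specifies a family of admissible distributions and a set of acceptable outputs for each. A protocol solves it with failure probability $\beta$ if, for every admissible $P$ and every attack, the output is acceptable with probability at least $1-\beta$. Unless stated otherwise, $\beta=0.1$.

Two tasks on $\mathcal X=[d]$, with $d\ge2$, are central. In *frequency estimation* with error $\alpha$, the output must be within $\alpha$ of $P$ in $\ell_1$. In *uniformity testing* with radius $\alpha$, the protocol must accept the uniform distribution and reject every $P$ at $\ell_1$ distance at least $\alpha$ from it.

## 3 Interactive Manipulation

We first represent strategies in a linear form, and then use this form to build the attack.

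### 3.1 Plans and Likelihoods

Let $w_i(h,x)$ be the probability that user $i$, holding $x$, posts its messages in $h$ when fed the other messages in $h$. Define $w_0(h)$ similarly for the server. By independence, the transcript begins with $h$ with probability $w_0(h)\prod_iw_i(h,x_i)$. We discard histories that have probability zero under every input vector.

A *plan* for user $i$ is a nonnegative function $r$ on histories such that
$$r(\emptyset)=1,\qquad \sum_ar(ha)=r(h)\ \text{ if $i$ speaks at $h$},\qquad r(ha)=r(h)\ \text{ otherwise}.\tag{1}$$
This is the sequence form of game theory [16]. Each $w_i(\cdot,x)$ is a plan, and a plan $r$ is played by posting $a$ with probability $r(ha)/r(h)$. If the users independently follow strategies with plans $q_i$, the transcript has law $w_0\prod_iq_i$.

Fix a *reference* distribution $\mu$, with full support if $\delta>0$. Let $U_\mu$ be the law of the transcript $H$ when all users are honest and have inputs from $\mu$. Define the plans
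$$u_i(h)=\langle\mu,w_i(h,\cdot)\rangle,\qquad p_i(h)=\langle P,w_i(h,\cdot)\rangle .$$
We have $u_i>0$, either by full support or by $\epsilon$-privacy. For $H\sim U_\mu$, put
$$\ell_i(x)=\frac{w_i(H,x)}{u_i(H)},\qquad X_i=\frac{p_i(H)}{u_i(H)}-1=\langle P-\mu,\ell_i\rangle .$$
Expectations of these variables are under $U_\mu$. Note that the law of $\ell_i$ does not depend on $P$.

If $\delta=0$, then $\ell_i(x)\le e^\epsilon\ell_i(x')$ for all $x,x'$. Since $\langle\mu,\ell_i\rangle=1$, it follows that
$$e^{-\epsilon}\le\ell_i(x)\le e^{\epsilon},\qquad|\ell_i(x)-\ell_i(x')|\le e^\epsilon-1\le2\epsilon .\tag{2}$$

### 3.2 The Masking Attack

> **Algorithm 1: Masking**
>
> **Input:** distributions $P$ and $\mu$, rate $\lambda\in[0,1/2]$.
> 1. Corrupt each user independently with probability $\lambda$.
> 2. For each corrupted user $i$, set $s_i=\big(u_i-(1-\lambda)p_i\big)/\lambda$.
> 3. Whenever a corrupted user $i$ speaks at history $h$, post $a$ with probability proportional to $s_i(ha)_+$.

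**Attack Description.** If corrupted users could play $s_i$, each user's overall plan would be exactly $u_i$. The function $s_i$ satisfies the equations in (1), but it may be negative, and the server may try to steer toward histories where it is. The attack clips $s_i$ at every step. The next lemma shows that the effect of all this clipping is controlled by the final likelihoods alone, however long the conversation.

**Lemma 1 (Masking Guarantee).** *Let $Q$ be the law of the transcript under Algorithm 1 with inputs from $P$. Then $dQ/dU_\mu=\prod_iM_i$, where $M_i$ is the ratio of user $i$'s overall plan to $u_i$, and*
$$\mathrm{TV}(Q,U_\mu)\le\sum_i\mathbb E(X_i-\lambda)_+,\tag{3}$$
$$\mathbb E(M_i-1)^2\le5V_i,\qquad\text{where } V_i=\mathbb E\big[X_i^2\,\mathbf 1\{|X_i|>\lambda\}\big].\tag{4}$$
*If the protocol is $\epsilon$-private, then also*
$$\mathrm{KL}(U_\mu\|Q)\le30\sum_iV_i.\tag{5}$$

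*Proof.* Suppose $\lambda>0$, and let $r_i$ be the plan of a corrupted user. We claim that $r_i\le(s_i)_+$. This holds at the empty history, and other parties' messages change neither side. Suppose it holds at a history $h$ where $i$ speaks. If $r_i(h)=0$, there is nothing to prove. Otherwise
$$\sum_bs_i(hb)_+\ge s_i(h)\ge r_i(h)>0.$$
So Step 3 is well defined, and $r_i(ha)=r_i(h)\,s_i(ha)_+/\sum_bs_i(hb)_+\le s_i(ha)_+$.

The overall plan of user $i$ is $q_i=(1-\lambda)p_i+\lambda r_i$, and $Q=w_0\prod_iq_i$. With $M_i=q_i(H)/u_i(H)$, the claim gives
$$(1-\lambda)(1+X_i)\le M_i\le\max\{1,\,(1-\lambda)(1+X_i)\}.$$
This also holds for $\lambda=0$, where $q_i=p_i$. Moreover $\mathbb EM_i=1$, because $w_0q_i\prod_{j\ne i}u_j$ is a law on transcripts. Writing $D_i=M_i-1$, we obtain
$$|D_i|\le|X_i|+\lambda,\qquad\mathbb E(-D_i)_+=\mathbb E(D_i)_+\le\mathbb E(X_i-\lambda)_+ .$$

Inequality (3) follows from $\mathrm{TV}(Q,U_\mu)=\mathbb E(1-\prod_iM_i)_+\le\sum_i\mathbb E(-D_i)_+$.

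For (4), split according to whether $|X_i|\le\lambda$:
$$\mathbb ED_i^2\le2\lambda\,\mathbb E|D_i|+4V_i\le4\lambda\,\mathbb E(X_i-\lambda)_++4V_i\le5V_i .$$
The last step uses $4\lambda(y-\lambda)\le y^2$.

For (5), note that (2) gives $M_i\ge1/(2e)>1/6$. Hence
$$\mathbb E[-\ln M_i]=\mathbb E[D_i-\ln M_i]\le\mathbb E[D_i^2/M_i]\le30V_i,$$
and we sum over $i$. ∎

From now on, $\lambda=\gamma/100$ unless stated otherwise. If Step 1 selects more than $\gamma n$ users, the attacker corrupts nobody. By Markov's inequality, this is a legal static attack whose transcript law is within $0.01$ of $Q$ in total variation.

**Lemma 2 (Adaptive Masking).** *With inputs from $P$, an adaptive attacker without a fixed budget can give the transcript exactly the law $U_\mu$, while corrupting at most $2\sum_i(\mathbb EX_i^2)^{1/2}$ users in expectation.*

*Proof.* Let $K_i(h)\ge1$ be the maximum of $p_i/u_i$ over all prefixes of $h$, including $h$ itself. Put $g_i=p_i/K_i$, so that $g_i\le u_i$. When an uncorrupted user $i$ proposes $a$ at history $h$, the attacker lets it pass with probability $K_i(h)/K_i(ha)$, and otherwise corrupts $i$. A corrupted user, including one just corrupted, posts $b$ with probability proportional to $u_i(hb)-g_i(hb)$.

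The passing probabilities telescope. So user $i$, fed the other messages of $h$, posts its part of $h$ and remains uncorrupted with probability $g_i(h)$.

Suppose inductively that the overall plan equals $u_i(h)$ at a history $h$ where $i$ speaks. The corrupted mass just before posting is
$$u_i(h)-\sum_bg_i(hb)=\sum_b\big(u_i(hb)-g_i(hb)\big).$$
Hence the overall plan at $hb$ is $u_i(hb)$. This shows that the transcript has law $U_\mu$.

User $i$ ends up corrupted with probability
$$\mathbb E\Big[1-\frac{1+X_i}{K_i(H)}\Big]\le\mathbb E[K_i(H)-1-X_i]=\mathbb E[K_i(H)-1].$$
Under $U_\mu$, the process $p_i/u_i-1$ is a martingale that starts at $0$ and ends at $X_i$. Doob's $L^2$ inequality bounds the last expression by $2(\mathbb EX_i^2)^{1/2}$. ∎

**Remark 1 (Private Channels).** In Algorithm 1, a corrupted user needs only the messages that it would have seen if honest. The attack therefore also applies when users talk over private channels, provided each user's privacy holds against the coalition of all other parties.

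**Remark 2 (Computation).** The attacks evaluate likelihoods, which may be intractable. They do not rule out cryptographic defenses against computationally bounded attackers [2].

## 4 Manipulation-Proof Testing and Estimation

In this section $\mathcal X=[d]$, the reference $\mu$ is uniform, and protocols are $\epsilon$-private.

### 4.1 Random Signs

The lower bounds use Paninski's family [20]. Let $D=\lfloor d/2\rfloor$. For $a\in[0,1]$ and $z\in\{\pm1\}^D$, set
$$P_z(2j-1)=\frac{1+az_j}d,\qquad P_z(2j)=\frac{1-az_j}d .\tag{6}$$
If $d$ is odd, the last symbol has mass $1/d$. Then $\|P_z-\mu\|_1\ge2a/3$.

A typical sign vector detects only a $1/\sqrt d$ fraction of this difference. A few sign vectors detect more, and our protocol relies on those. The block argument below is due to Montgomery-Smith [19].

**Lemma 3 (Rare Large Projections).** *For $v\in\mathbb R^d$, $k\in[d]$ and uniform $s\in\{\pm1\}^d$,*
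$$\Pr\Big[\langle s,v\rangle\ge\sqrt{k/(8d)}\,\|v\|_1\Big]\ge11^{-k}.$$

*Proof.* Split $[d]$ into $k$ blocks $B$ of size at most $2d/k$. The sum $S_B=\sum_{x\in B}s(x)v(x)$ is symmetric, and $\mathbb ES_B^4\le3\|v_B\|_2^4$. The Paley–Zygmund inequality gives $\Pr[S_B\ge\|v_B\|_2/2]\ge3/32>1/11$. The blocks are independent, and $\|v_B\|_2\ge\sqrt{k/(2d)}\,\|v_B\|_1$. ∎

### 4.2 The Grouped Signs Protocol

> **Algorithm 2: Grouped Signs**
>
> **Input:** integers $k\le d$ and $J\le n$, threshold $t$. Let $\theta=11^{-k}$.
> 1. Post independent uniform vectors $s_1,\dots,s_J\in\{\pm1\}^d$, and $J$ random disjoint groups of $g=\lfloor n/J\rfloor$ users.
> 2. A user in group $j$ with input $x$ posts $\mathrm{RR}(s_j(x))$.
> 3. Let $y_j$ be $\kappa$ times the average message of group $j$.
> 4. Call $P'$ *consistent* if $|y_j-\langle P',s_j\rangle|>t$ for fewer than $\theta J/4$ indices $j$.
> 5. To test, accept if $\mu$ is consistent. To estimate, output a consistent distribution (or $\mu$ if there is none).

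**Protocol Description.** The messages are those of the random sign protocols in [4, 6]. The difference lies in the grouping and the decoding. Against a static attacker, almost every group has a corrupted fraction of at most about $\gamma$. The attacker therefore cannot concentrate on the few groups whose sign vectors are most informative.

For $N>0$, define
$$\rho(N)=\min\left\{1,\ \frac1\epsilon\left(\sqrt{\frac dN}+\gamma+\gamma\sqrt{\frac d{\ln(e+\gamma^2N)}}\right)\right\}.$$

**Theorem 1 (Static Attacks).** *For all $n$, $d$, $\gamma$ and $\epsilon$, the following hold against static attacks.*

*(a) The optimal testing radius is $\asymp\rho(n)$, for both interactive and one-round protocols.*

*(b) The optimal estimation error of one-round protocols is $\asymp\rho(n/d)$.*

*(c) Every interactive protocol has estimation error at least $c\max\{\rho(n),\,\min(1,d/(\epsilon\sqrt n))\}$. Hence the optimal interactive error is $\asymp\rho(n/d)$ whenever $\gamma^2n\le d$ or $\gamma^2n\ge d^{1.01}$.*

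*Proof (Sketch).* The law of $\ell_i$ does not depend on $z$. So for random $z$, the variable $X_i$ is sub-Gaussian at scale $a\epsilon/\sqrt d$, and Lemma 1 charges only for its tail beyond $\lambda$. The upper bounds use Algorithm 2 with $k$ logarithmic in $\gamma^2n$ or $\gamma^2n/d$. The complete argument is in Appendix A. ∎

**Theorem 2 (Adaptive Attacks).** *Against adaptive attacks, for both interactive and one-round protocols, the optimal testing radius and estimation error are respectively*
$$\asymp\min\Big\{1,\ \frac{\sqrt{d/n}+\gamma\sqrt d}\epsilon\Big\}\qquad\text{and}\qquad\asymp\min\Big\{1,\ \frac{d/\sqrt n+\gamma\sqrt d}\epsilon\Big\}.$$

*Proof (Sketch).* We apply Lemma 2 to the family (6), and run Algorithm 2 with $k=1$. The complete argument is in Appendix B. ∎

**Remark 3 (Comparison with Known Rates).** The one-round protocols of [6] have manipulation error $\tilde O(\gamma\sqrt d/\epsilon)$, while their lower bounds lose a factor $\sqrt{\log n}$. Theorem 1 shows that a logarithm really belongs in the denominator. Against static attacks, more users reduce the manipulation error, down to $\gamma/\epsilon$ when $\gamma^2n$ is exponential in $d$. Against adaptive attacks there is no such gain, with or without interaction.

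**Remark 4 (Other Estimation Problems).** The case $d=2$ shows that every interactive protocol has error at least $c\min\{1,\gamma/\epsilon\}$ for the mean of a bit. This problem embeds in $\ell_\infty$ histogram estimation and in Euclidean mean estimation. So the lower bounds of [6] for those problems also survive interaction.

## 5 Manipulation-Proof Learning

We now consider arbitrary tasks under static attacks, with $\gamma>0$.

### 5.1 Statistical Queries

A statistical query (SQ) algorithm [15] submits functions $\phi:\mathcal X\to[-1,1]$. An oracle of *tolerance* $\eta$ answers each with any number within $\eta$ of $\langle P,\phi\rangle$. The algorithm must succeed against every such oracle. It is *non-adaptive* if it submits all its queries at once.

A protocol gives rise to a distribution over queries. Let $\tilde\ell_i$ be $\ell_i$ clipped to $[e^{-\epsilon},e^\epsilon]$, and put
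$$\phi_i=\frac{\tilde\ell_i-1}{2\epsilon},$$
which takes values in $[-1,1]$. Let $\nu_\mu$ be the law of $\phi_i$ when $H\sim U_\mu$ and $i$ is uniform in $[n]$. One can sample from $\nu_\mu$ by simulation, without access to $P$.

Put $\tau=\gamma/(600\epsilon)$, so that $\lambda=6\epsilon\tau$. We say that a distribution $\nu$ over queries *exposes* $\mu$ if
$$\Pr_{\phi\sim\nu}\big[\langle P-\mu,\phi\rangle>\tau\big]>\frac1{200n}.$$

**Lemma 4 (Unexposed References).** *Suppose an $(\epsilon,\delta)$-private protocol with $\delta\le1/(400n)$ solves a task with failure probability $\beta$. Let $P$ be admissible. If $\nu_\mu$ does not expose $\mu$, then an honest execution on $\mu$ gives an output acceptable for $P$ with probability at least $1-\beta-0.04$.*

*If the protocol has one round and $\delta=0$, the same holds with $\nu_\mu$ replaced by $\nu_{\mu'}$, for any distribution $\mu'$.*

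*Proof.* Give user $i$ the input $x$, and give the others inputs from $\mu$. The transcript then has density $\ell_i(x)$ with respect to $U_\mu$. Averaging the privacy inequality over the inputs, in both directions, gives
$$\mathbb E(\ell_i(x)-e^\epsilon)_+\le\delta,\qquad\mathbb E(e^{-\epsilon}-\ell_i(x))_+\le\delta .$$
Thus $\mathbb E|X_i-2\epsilon\langle P-\mu,\phi_i\rangle|\le4\delta$. Since $\lambda\ge2\epsilon\tau$ and $2\epsilon\langle P-\mu,\phi_i\rangle\le4$, we get
$$\mathbb E(X_i-\lambda)_+\le4\delta+4\Pr[\langle P-\mu,\phi_i\rangle>\tau].\tag{7}$$
By (3), $\mathrm{TV}(Q,U_\mu)\le0.01+0.02$. So $U_\mu$ is within $0.04$ of a legally attacked execution on $P$, which proves the first claim.

For the second claim, let $\ell_i'$ and $\phi_i'$ be defined from $\mu'$. Consider the pair formed by the public coins and the message of user $i$. Its law under $U_\mu$ has density $b=\langle\mu,\ell'_i\rangle\ge1/e$ with respect to its law under $U_{\mu'}$. Also $X_i=\langle P-\mu,\ell_i'\rangle/b$. Therefore
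$$\mathbb E_{U_\mu}(X_i-\lambda)_+=\mathbb E_{U_{\mu'}}\big(2\epsilon\langle P-\mu,\phi'_i\rangle-\lambda b\big)_+ .$$
Since $\lambda b\ge2\epsilon\tau$, inequality (7) holds with $\phi_i'$ drawn under $U_{\mu'}$, and we conclude as before. ∎

### 5.2 From Protocols to Queries

Lemma 4 says that simulating the protocol on a guess $\mu$ yields either a good output or a query that refutes the guess. Following Feldman [10], we use refuting queries for multiplicative weights updates.

> **Algorithm 3: Query Extraction**
>
> **Input:** a protocol, an oracle of tolerance $\eta=\tau/3$, an integer $R$.
> 1. Let $\mu$ be uniform on $\mathcal X$.
> 2. Draw $R$ independent queries from $\nu_\mu$ and submit them.
> 3. If the answer to one of them, $\phi$, exceeds $\langle\mu,\phi\rangle+2\eta$, replace $\mu$ by the distribution proportional to $\mu e^{\eta\phi}$ and return to Step 2.
> 4. Otherwise, simulate a fresh honest execution on $\mu$ and return its output.

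**Theorem 3 (Equivalence).** *Let $0<\gamma\le\epsilon$, and fix any task on $\mathcal X$ with $|\mathcal X|\ge2$.*

*(a) Suppose an interactive $(\epsilon,\delta)$-private protocol with $n$ users and $\delta\le1/(400n)$ solves the task with failure probability $\beta$. Then an SQ algorithm solves it with failure probability $\beta+0.05$. It makes $O(nT\log(nT))$ queries of tolerance $\gamma/(1800\epsilon)$, where $T=O(\epsilon^2\gamma^{-2}\log|\mathcal X|)$.*

*(b) If the protocol has one round and $\delta=0$, the algorithm in (a) can be made non-adaptive.*

*(c) Conversely, suppose an SQ algorithm solves the task with failure probability $\beta$, using $q$ queries of tolerance $15\gamma/\epsilon$. Then for every $n\ge q\lceil2\gamma^{-2}\ln(60q)\rceil$, an $\epsilon$-private protocol solves it with failure probability $\beta+0.05$. The protocol uses one round for each batch of queries.*

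*Proof (Sketch).* Each update of Algorithm 3 reduces $\mathrm{KL}(P\|\mu)$ by at least $\eta^2/2$, and the algorithm is unlikely to stop at an exposed reference. For (b), one pool of queries serves all references. For (c), each query goes to a fresh random group. The complete argument is in Appendix C. ∎

**Remark 5 (Meaning of Tolerance).** In the classical equivalence between local privacy and statistical queries [14], the tolerance shrinks as $n$ grows. In Theorem 3 it does not depend on $n$, and the two directions agree up to a constant. Up to polynomial changes in resources, the largest corrupted fraction that a task can withstand is therefore of order $\epsilon$ times its SQ tolerance.

Adaptivity can improve the tolerance, even for a task that one round solves cheaply with honest users.

**Theorem 4 (Benefit of a Second Round).** *For every even $d$, there is a task with the following properties for $\epsilon$-private protocols.*

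*(a) For $\gamma=0$, one round and $O(d\log d/\epsilon^2)$ users suffice.*

*(b) For $\gamma=\epsilon/150$, two rounds and $O(d\log d/\epsilon^2)$ users suffice.*

*(c) For $\gamma\ge600\epsilon\sqrt{\ln(200n)/d}$, no one-round protocol with $n$ users solves the task.*

*Proof (Sketch).* Half the population holds the description of a set, and the other half holds points. The task is to find the set and estimate its probability. The complete argument is in Appendix D. ∎

## 6 Related Work

**Manipulation of Private Protocols.** The model and the one-round bounds are due to Cheu, Smith and Ullman [6]. Their attack also corrupts random users and hides a random perturbation of the uniform distribution. Acharya, Sun and Zhang [1] proved one-round lower bounds of order $\gamma\sqrt d/\epsilon$ for an attacker that chooses whom to corrupt after seeing the messages. Later work treats batches [7], scalar means and bandits [24], and sparse vectors [23]. Li, Berrett and Yu [17] focus on contamination that occurs before privatization. Completing two nearby distributions to a common mixture is a standard device in robust statistics [5]. Lemma 1 carries out an approximate completion online, against an arbitrary interacting partner.

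**Interaction in Local Privacy.** Separations between modes of interaction appear in [8, 12, 13, 14]. For honest users, Duchi and Rogers [9] give estimation lower bounds under full interaction, and Amin, Joseph and Mao [3] give the uniformity testing rate when each user speaks once. Vadhan and Wang [21] show that an interactive $\epsilon$-private mechanism restricted to two inputs is a post-processing of randomized response. Their result offers another route to Remark 4. The factor $\sqrt d$ and Theorem 3 require handling likelihood ratios that are close to one only with high probability.

**Statistical Queries and Random Projections.** Theorem 3(c) is the simulation of Kasiviswanathan et al. [14], applied to random groups. The reduction from a search problem to distinguishing from a reference distribution is Feldman's [10], and a similar update rule underlies private multiplicative weights [11]. What we add is the extraction of queries of tolerance $\Omega(\gamma/\epsilon)$ from an arbitrary interactive protocol. The logarithmic gain in Algorithm 2 reflects the known geometry of random sign polytopes [18].

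## 7 Conclusion

We determined when interaction protects locally private protocols from manipulation. It gives essentially no protection for uniformity testing and frequency estimation. For a general task, it gives the protection that adaptivity gives to statistical queries.

One gap remains in our rates. For interactive frequency estimation under static attacks with $d<\gamma^2n<d^{1.01}$, our bounds can differ by a factor of up to $O(\sqrt{\log d})$. We have also not treated $\epsilon>1$, or characterized general tasks under adaptive attacks.

## References

[1] J. Acharya, Z. Sun, H. Zhang. Robust testing and estimation under manipulation attacks. ICML, 2021.

[2] A. Ambainis, M. Jakobsson, H. Lipmaa. Cryptographic randomized response techniques. PKC, 2004.

[3] K. Amin, M. Joseph, J. Mao. Pan-private uniformity testing. COLT, 2020.

[4] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. STOC, 2015.

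[5] M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. Annals of Statistics, 2018.

[6] A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. IEEE Symposium on Security and Privacy, 2021.

[7] J. Chhor, F. Sentenac. Robust estimation of discrete distributions under local differential privacy. ALT, 2023.

[8] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.

[9] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.

[10] V. Feldman. A general characterization of the statistical query complexity. COLT, 2017.

[11] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[12] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS, 2019.

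[13] M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. SODA, 2020.

[14] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM Journal on Computing, 2011.

[15] M. Kearns. Efficient noise-tolerant learning from statistical queries. Journal of the ACM, 1998.

[16] D. Koller, N. Megiddo, B. von Stengel. Fast algorithms for finding randomized strategies in game trees. STOC, 1994.

[17] M. Li, T. Berrett, Y. Yu. On robustness and local differential privacy. Annals of Statistics, 2023.

[18] A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. Advances in Mathematics, 2005.

[19] S. Montgomery-Smith. The distribution of Rademacher sums. Proceedings of the AMS, 1990.

[20] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Transactions on Information Theory, 2008.

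[21] S. Vadhan, T. Wang. Concurrent composition of differential privacy. TCC, 2021.

[22] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

[23] P. Zhao et al. Robust estimation of sparse numerical vectors under local differential privacy. arXiv:2607.27815, 2026.

[24] X. Zhou, W. Zhang. Locally private and robust multi-armed bandits. NeurIPS, 2024.

## Appendix

### A. Proof of Theorem 1

**Upper bounds.** Let $N=n$ for testing and $N=n/d$ for estimation. If $N$ is at most a constant $C_0$, then $\rho(N)\ge c$ and the trivial bound $2$ suffices. So assume $N>C_0$.

Let $k$ be the largest integer in $[d]$ with $11^{3k}\le\gamma^2N$, and let $k=1$ if there is none. Run Algorithm 2 with
$$J=\lceil C_1\theta^{-2}n/N\rceil,\qquad\zeta=\kappa\sqrt{200/(g\theta)},\qquad t=2\kappa\gamma+2\zeta,$$
where $C_1$ is a large constant. We have $\theta^{-2}\le\max(121,N^{2/3})$. So for $C_0$ large enough, $J\le n$ and $g\ge N\theta^2/(4C_1)$.

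*The true distribution is consistent.* Let $y_j^0$ be the value that $y_j$ would have with all users honest. Let $f_j$ be the corrupted fraction of group $j$. Then $|y_j-y_j^0|\le2\kappa f_j$.

The variable $y_j^0-\langle P,s_j\rangle$ has second moment at most $\kappa^2/g$. The groups are independent of the corrupted set, so $2\kappa f_j$ has mean at most $2\kappa\gamma$ and variance at most $\kappa^2/g$. Applying Chebyshev's inequality to each gives
$$\Pr\big[|y_j-\langle P,s_j\rangle|>t\big]\le\theta/100 .$$
By Markov's inequality, $P$ is consistent with probability at least $0.96$.

*Consistent distributions are close.* Call $v$ *detected* if $\langle s_j,v\rangle\ge\sqrt{k/(8d)}\,\|v\|_1$ for at least $\theta J/2$ indices $j$.

For testing, Lemma 3 and Chebyshev's inequality show that the fixed vector $P-\mu$ is detected with probability at least $0.96$.

For estimation, the condition on $s_j$ defines a halfspace. Over all halfspaces of $\mathbb R^d$, the expected largest deviation between empirical and true probabilities on $J$ samples is at most $C\sqrt{d/J}$ [22, Theorem 8.3.23]. So with probability at least $0.96$, every $v$ is detected.

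Suppose $P$ and $P'$ are both consistent. Then $|\langle s_j,P-P'\rangle|>2t$ for fewer than $\theta J/2$ indices. If $P-P'$ is detected, it follows that
$$\|P-P'\|_1\le2t\sqrt{\frac{8d}k}\le\frac C\epsilon\sqrt{\frac dk}\left(\gamma+\sqrt{\frac{11^{3k}}N}\right).\tag{8}$$
If $\gamma^2N<11^3$, the right side is at most $C\sqrt{d/N}/\epsilon$. Otherwise it is at most $C\gamma\sqrt{d/k}/\epsilon$, and $k\ge c\min\{d,\ln(e+\gamma^2N)\}$. Together with the trivial bound $2$, this gives radius or error $C\rho(N)$ with probability at least $0.92$.

**A tail estimate.** Fix any protocol and any $N>0$. Take $a=c_0\rho(N)$ in (6), with $c_0=10^{-3}$, and let $z$ be uniform. For $P=P_z$,
$$X_i=\frac ad\sum_{j=1}^Dz_j\big(\ell_i(2j-1)-\ell_i(2j)\big).$$
Under $U_\mu$, the transcript is independent of $z$. By (2), $|X_i|\le a\epsilon$, and the squared coefficients of the $z_j$ sum to at most $\sigma^2=2a^2\epsilon^2/d$. Given the transcript, we therefore have $\mathbb E_zX_i^4\le3\sigma^4$ and $\Pr_z[|X_i|>\lambda]\le2e^{-\lambda^2/(2\sigma^2)}$. The Cauchy–Schwarz inequality gives
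$$\mathbb E_zV_i\le3\sigma^2e^{-\lambda^2/(4\sigma^2)}.$$

Let $\Lambda=\ln(e+\gamma^2N)$. By the definition of $\rho$, one of three cases holds.

- If $a\epsilon\le3c_0\sqrt{d/N}$, then $\sigma^2\le18c_0^2/N$.
- If $a\epsilon\le3c_0\gamma$, then $|X_i|\le\lambda$, so $V_i=0$.
- If $a\epsilon\le3c_0\gamma\sqrt{d/\Lambda}$, then $\sigma^2\le18c_0^2\gamma^2/\Lambda$ and $\lambda^2/(4\sigma^2)\ge\Lambda$. Hence $\sigma^2e^{-\lambda^2/(4\sigma^2)}\le18c_0^2/N$.

In every case,
$$\mathbb E_zV_i\le54c_0^2/N.\tag{9}$$

**Lower bound in (a).** Take $N=n$, and let $Q_z$ be the law under Algorithm 1 with inputs from $P_z$. By (5) and (9), some $z$ has $\mathrm{KL}(U_\mu\|Q_z)\le1620c_0^2$. Pinsker's inequality gives $\mathrm{TV}(U_\mu,Q_z)\le0.03$.

A legally attacked execution on $P_z$ is thus within $0.04$ of the honest execution on $\mu$. So no protocol tests with radius $2a/3$, and no protocol estimates with error less than $a/3$.

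**Lower bound in (b).** Given an estimate $\hat P$, let $\hat z_j$ be the sign of $\hat P(2j-1)-\hat P(2j)$, with ties broken arbitrarily. Each wrong sign contributes at least $2a/d$ to $\|\hat P-P_z\|_1$. Since $d\le3D$, an error below $a/6$ leaves fewer than $D/4$ wrong signs. If the error is below $a/6$ with probability at least $0.89$, then
$$\frac1D\sum_j\Pr[\hat z_j\ne z_j]\le0.25+0.11=0.36.\tag{10}$$

Take $N=n/d$ and a one-round protocol. Given the public coins, the $M_i$ are independent and have mean one. Hence
$$\mathrm{KL}(Q_z\|U_\mu)=\sum_i\mathbb E[M_i\ln M_i]\le\sum_i\mathbb E(M_i-1)^2.$$
Let $H\sim Q_z$. The coordinates of $z$ are independent, so (4) and (9) give
$$\sum_jI(z_j;H)\le I(z;H)\le\mathbb E_z\mathrm{KL}(Q_z\|U_\mu)\le270c_0^2d\le0.001D.$$
By Pinsker's inequality, $\Pr[\hat z_j\ne z_j]\ge\frac12-\sqrt{I(z_j;H)/2}$. By concavity, the average over $j$ is at least $0.47$, so (10) fails. A protocol that succeeds with probability $0.9$ under legal attacks succeeds with probability $0.89$ under $Q_z$. Its error is therefore at least $a/6$.

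**Part (c).** The bound $c\rho(n)$ was proved along with (a). For the other term, use no attack and take $a=c_0\min\{1,d/(\epsilon\sqrt n)\}$.

Let $z$ and $z'$ differ in one coordinate. Apply (5) with reference $P_z$, true distribution $P_{z'}$ and $\lambda=0$. By (2), $|X_i|\le4a\epsilon/d$. So the two transcript laws have KL divergence at most $480c_0^2$, and total variation distance at most $0.02$. For uniform $z$, every $\hat z_j$ is then wrong with probability at least $0.49$. Thus (10) fails, and the error is at least $a/6$.

It remains to compare this lower bound with $\rho(n/d)$. If $\gamma^2n\le d$, then $\gamma\sqrt d\le d/\sqrt n$. If $\gamma^2n\ge d^{1.01}$, then $\ln(e+\gamma^2n)\le101\ln(e+\gamma^2n/d)$. In both cases the lower bound is at least $c\rho(n/d)$. ∎

### B. Proof of Theorem 2

**Lower bounds.** The terms without $\gamma$ follow from Theorem 1 with $\gamma=0$.

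For the other term, take $a=\min\{1,\gamma\sqrt d/(300\epsilon)\}$ in (6). As in Appendix A, $\mathbb E_z\mathbb EX_i^2\le2a^2\epsilon^2/d$. So for some $z$, the attacker of Lemma 2 corrupts at most
$$2na\epsilon\sqrt{2/d}\le\gamma n/100$$
users in expectation. Stop the attack if it would exceed its budget $\gamma n$, which happens with probability at most $0.01$. The attacked execution on $P_z$ is then within $0.01$ of $U_\mu$. This rules out radius $2a/3$ and error below $a/3$.

**Upper bounds.** Use the parameters of Appendix A, but with $k=1$ and $t=32\kappa\gamma/\theta+\zeta$.

However the corrupted users are chosen, $\sum_jf_j\le\gamma n/g\le2\gamma J$. So at most $\theta J/8$ groups have $f_j>16\gamma/\theta$. Each group has $|y_j^0-\langle P,s_j\rangle|>\zeta$ with probability at most $\theta/200$. By Markov's inequality, fewer than $\theta J/8$ groups do so, with probability at least $0.96$.

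On this event $P$ is consistent. The detection argument is unchanged, and (8) gives the bound $C\sqrt d\,(\gamma+N^{-1/2})/\epsilon$. ∎

### C. Proof of Theorem 3

**Part (a).** A query that triggers an update satisfies $\langle P-\mu,\phi\rangle>\eta$. By Hoeffding's lemma, the update reduces $\mathrm{KL}(P\|\mu)$ by
$$\eta\langle P,\phi\rangle-\ln\langle\mu,e^{\eta\phi}\rangle\ge\eta\langle P-\mu,\phi\rangle-\eta^2/2\ge\eta^2/2 .$$
Initially $\mathrm{KL}(P\|\mu)\le\ln|\mathcal X|$. So there are at most $T=\lceil2\eta^{-2}\ln|\mathcal X|\rceil+1$ iterations. Every reference has full support.

Take $R=\lceil200n\ln(100T)\rceil$. A query with $\langle P-\mu,\phi\rangle>\tau=3\eta$ forces an update, whatever valid answer it receives. If $\nu_\mu$ exposes the current reference, the $R$ fresh queries contain no such query with probability at most $e^{-R/(200n)}\le1/(100T)$.

So with probability at least $0.99$, the final reference is not exposed. Step 4 uses fresh coins, and Lemma 4 bounds the total failure probability by $\beta+0.05$. The number of queries is at most $RT$.

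**Part (b).** Let $\mu'$ be uniform on $\mathcal X$. Draw one pool of $R$ independent queries from $\nu_{\mu'}$ and submit them together. Run Algorithm 3 with this pool and its answers in every iteration. As before, there are fewer than $T$ updates.

Whatever the oracle answers, each reference reached is determined by a sequence of fewer than $T$ indices into the pool. There are at most $(R+1)^T$ such sequences. For a fixed sequence, at least $R-T$ queries of the pool are independent of the reference that it determines.

Consider the event that some such reference is exposed by $\nu_{\mu'}$, while no query in the pool has $\langle P-\mu,\phi\rangle>\tau$. Its probability is at most
$$(R+1)^Te^{-(R-T)/(200n)}.$$
This is at most $0.01$ for $R=\lceil CnT\ln(nT)\rceil$. Outside this event the final reference is not exposed, and the second claim of Lemma 4 applies.

**Part (c).** The server chooses $q$ random disjoint groups of size $g=\lceil2\gamma^{-2}\ln(60q)\rceil$ and runs the SQ algorithm. To answer the $j$-th query $\phi$, it asks each user in group $j$ for $\mathrm{RR}(\phi(x))$ and returns $\kappa$ times the average. Each user speaks at most once, so the protocol is $\epsilon$-private.

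By Hoeffding's inequality for sampling without replacement, the corrupted fraction $f_j$ exceeds $2\gamma$ with probability at most $e^{-2g\gamma^2}$. Given the earlier rounds, the honest messages of group $j$ are independent with mean $\langle P,\phi\rangle/\kappa$. Their sum deviates from its mean by more than $g\gamma$ with probability at most $2e^{-g\gamma^2/2}$.

By a union bound, with probability at least $0.95$ none of these events occurs. Every answer then has error at most
$$\kappa\gamma+(1+\kappa)f_j\le5\kappa\gamma\le15\gamma/\epsilon .$$
Replacing any less accurate answer by the exact one defines a valid oracle. The real execution agrees with the execution against this oracle with probability at least $0.95$. ∎

### D. Proof of Theorem 4

Let $\mathcal X$ be the disjoint union of $\{\pm1\}^{d/2}$ and $[d]$. For $z\in\{\pm1\}^{d/2}$, let $e_z$ be the point mass at $z$, and let
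$$S_z=\{2j-1:z_j=1\}\cup\{2j:z_j=-1\}.$$
The admissible distributions are $\frac12e_z+\frac12P'$, where $P'$ is any distribution on $[d]$. An acceptable output consists of $z$ and a number within $1/5$ of $P'(S_z)$.

**Part (b).** In a first batch, query the $d/2$ coordinate functions of the cube, extended by zero on $[d]$. Their means are $z_j/2$, so tolerance $1/10$ reveals $z$. In a second batch, query the indicator of $S_z$, whose mean is $P'(S_z)/2$. Now apply Theorem 3(c), noting that $15\gamma/\epsilon=1/10$.

**Part (a).** Some of the users answer the first batch above, which recovers $z$ with probability at least $0.95$. In the same round, each remaining user $i$ receives an independent public uniform vector $s_i\in\{\pm1\}^d$, extended by zero on the cube. It posts $b_i=\mathrm{RR}(s_i(x_i))$.

The variables $2\kappa b_i\sum_{y\in S_z}s_i(y)$ are independent, with mean $P'(S_z)$ and second moment $2\kappa^2d$. By Chebyshev's inequality, the average of $Cd/\epsilon^2$ of them is within $1/5$ of $P'(S_z)$ with probability at least $0.95$.

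**Part (c).** Suppose a one-round protocol solves the task. Let $\mu'$ be uniform on $[d]$. Take $P_z$ from (6) with $a=1$, and put
$$\mu=\tfrac12e_z+\tfrac12\mu',\qquad P=\tfrac12e_z+\tfrac12P_z .$$
For any fixed query $\phi$,
$$\langle P-\mu,\phi\rangle=\frac1{2d}\sum_{j=1}^{d/2}z_j\big(\phi(2j-1)-\phi(2j)\big).$$
For uniform $z$, Hoeffding's inequality shows that this exceeds $\tau$ with probability at most $e^{-d\tau^2}\le1/(200n)$. The distribution $\nu_{\mu'}$ does not depend on $z$. So there is a $z$ for which $\nu_{\mu'}$ does not expose $\mu$.

By Lemma 4, an honest execution on $\mu$ is acceptable for $P$ with probability at least $0.86$. It is also acceptable for $\mu$ with probability at least $0.9$. But $P_z(S_z)=1$ and $\mu'(S_z)=1/2$, so no output is acceptable for both. This is a contradiction. ∎
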